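# The Price of Per-Round Accuracy in Smoothed Online Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smoothed online convex optimization with $m$-strongly convex costs and a quadratic switching cost. If the minimizers move at most $\epsilon$ per round, how close to them can a competitive algorithm stay in every round? Goel and Wierman obtained distance $O(\epsilon)$ with competitive ratio $3+O(1/m)$. Later algorithms attain the optimal ratio $\rho\approx m^{-1/2}$, but can trail by about $m^{-1/2}\epsilon$.

We determine the tradeoff in every dimension. If a ratio $C\in[\rho,1/(8m)]$ is required whenever the minimizers move at most $S$ per round, the best distance is
$$\Theta\Big(\min\Big\{\frac{\epsilon}{mC},\sqrt{\frac{\epsilon S}{mC}}\Big\}\Big),$$
and one algorithm attains it for all $\epsilon\le S$. In particular, the exactly optimal ratio is compatible with distance $O(m^{-1/4}\epsilon)$ if $\epsilon$ is known, or if an additive cost independent of the horizon is allowed. When neither holds, we find the optimal distance to within $3\epsilon$. For LQR control, our results give a polynomial separation between linear and nonlinear competitive controllers.

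## 1 Introduction

This paper concerns *smoothed online convex optimization* (SOCO). At time $t$ a learner sees a convex function $f_t$, chooses $x_t\in\mathbb R^d$, and is charged $f_t(x_t)+\frac12\|x_t-x_{t-1}\|^2$. Its total cost is compared with that of the best trajectory in hindsight.

Goel and Wierman [GW19] proved two kinds of guarantee for Online Balanced Descent (OBD) on $m$-strongly convex costs. The first is a competitive ratio of $3+O(1/m)$. The second is *per-round accuracy*: if the minimizer $v_t$ of $f_t$ moves at most $\epsilon$ per round, then $\|x_t-v_t\|\le0.87\epsilon$ for all $t$. In regression, this says that every reported model is close to the best fit for the current data. In control, it is a hard bound on the state.

Later work concentrated on the first guarantee. The optimal ratio is
$$\rho=\tfrac12\Big(1+\sqrt{1+4/m}\Big),$$
and Regularized OBD (R-OBD) attains it [GLSW19]. But R-OBD can trail the minimizer by $(\rho-1)\epsilon$, which is large exactly when its ratio improves most on that of OBD. At the other extreme, playing $x_t=v_t$ has no error and ratio $1+4/m$ [ZJLY21]. This leads to our question: *how much per-round accuracy must be given up to obtain a given competitive ratio?*

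The answer depends on a third quantity, the largest speed $S$ of the minimizers at which the ratio has to hold. Put $\tau=1/(mC)$. R-OBD tuned for ratio $C$ has error $\tau\epsilon$. We show that the optimal error is, up to constants, the smaller of $\tau\epsilon$ and the geometric mean of $\tau\epsilon$ and $S$.

**Contributions of this paper.** There are three groups of results.

First, Section 3 gives an algorithm with ratio $C$ and error $O(\min\{\tau\epsilon,\sqrt{\tau\epsilon S}\})$ (Theorem 1). It allows $C=\rho$ and does not need to know $\epsilon$. If no bound $S$ is available, it achieves error $O(\sqrt\tau\,\epsilon)$ at a one-time additive cost. Section 4 proves a matching lower bound (Theorem 2). It also shows that memoryless methods such as OBD and R-OBD cannot achieve the square root, however they are tuned (Theorem 3).

Second, Section 5 sharpens the two extreme cases. For $S=\infty$ we find the optimal error to within $3\epsilon$, for all $m$ and $C$ (Theorem 4). For $S=\epsilon$ our bounds differ by a factor tending to about $1.32$ (Theorem 5). As an example, take $m=10^{-4}$ and $C=\rho$. The worst-case error of R-OBD is $99.5\epsilon$, while the optimum for $S=\epsilon$ lies between $4.2\epsilon$ and $5.8\epsilon$.

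Third, Section 6 treats regression and LQR control. Under bounded disturbances, the least peak state and peak input of an optimally competitive controller scale as $m^{-1/4}$. For linear controllers they scale as $m^{-1/2}$.

**Related work.** SOCO originates in [LWAT11] and OBD in [CGW18]. For quadratic switching costs, optimal ratios are known under strong convexity [GLSW19] and under convexity with quadratic growth [HYJZ26]. Several papers combine a competitive ratio with a second cumulative guarantee, such as regret [ABL+13, ZHJL26] or expected cost on stochastic inputs [BMW24]. Pointwise tracking error is standard in time-varying optimization without switching costs [MBD20]. Optimal competitive controllers for quadratic costs known in advance appear in [GH21, SLH22]. We know of no earlier study of the optimal tradeoff between competitive ratio and per-round accuracy.

We use several existing ideas. Lemma 1(a) is the potential argument for R-OBD, and ending an instance with a very steep cost is the lower-bound device of the same paper [GLSW19]. Greedy OBD [GLSW19] and Clipped Proximal Descent [HYJZ26] follow a first step with a correction toward the minimizer. Simulating an undisturbed trajectory alongside the played one appears in Optimistic R-OBD [SLC+20] and in anti-windup control [TK97]. The new algorithmic ingredients are the rules that set the size of the correction, and their analysis.

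## 2 Smoothed Online Convex Optimization

An instance consists of $x_0\in\mathbb R^d$ and proper, closed, $m$-strongly convex functions $f_1,\dots,f_T:\mathbb R^d\to[0,\infty]$. The learner knows $m$ but not $T$, and sees $f_t$ before choosing $x_t$. Its cost is
$$ALG=\sum_{t=1}^T\Big(f_t(x_t)+\tfrac12\|x_t-x_{t-1}\|^2\Big).$$
We write $OPT$ for the least cost of any trajectory from $x_0$. The *dynamic regret* is $ALG-OPT$. Let $v_t$ minimize $f_t$, and put $v_0=x_0$.

**Definition 1.** An instance is *$\epsilon$-smooth* if $\|v_t-v_{t-1}\|\le\epsilon$ for $1\le t\le T$. The *error* of an algorithm on an instance is $\max_t\|x_t-v_t\|$. For $S\le\infty$, an algorithm is *$(C,S)$-competitive* if $ALG\le C\cdot OPT$ on every $S$-smooth instance.

Smoothness is the notion of [GW19], with the initial point included. Any instance can be rescaled to be $S$-smooth, so the optimal ratio is $\rho$ for every $S>0$.

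The benchmark $OPT$ is under no accuracy constraint. Restricting each $f_t$ to a ball around $v_t$ would change the benchmark, so it does not solve our problem.

**Notation.** All norms are Euclidean and $s_+=\max\{s,0\}$. Throughout, $C\ge\rho$ and
$$\tau=\frac1{mC},\qquad \mu=m(C-1),\qquad \ell(\epsilon,S)=\min\big\{\tau\epsilon,\sqrt{\tau\epsilon S}\big\}.$$
Since $m\rho(\rho-1)=1$, we have $\tau\le C-1$, with equality at $C=\rho$. For any vectors with $y_0=0$,
$$\sum_{t=1}^T\|y_t-y_{t-1}\|^2\le2\sum_{t=1}^T\langle y_t,y_t-y_{t-1}\rangle, \tag{1}$$
because the two sides differ by $\|y_T\|^2$.

## 3 A Competitive and Accurate Algorithm

Our algorithm maintains a *shadow* $z_t$, which is a copy of R-OBD and ignores the points actually played. It then plays a point between $z_t$ and $v_t$.

> **Algorithm 1: Balanced Correction**, with parameters $C\ge\rho$ and $0\le S<\infty$.
>
> Set $z_0=x_0$ and $S_0=S$. For $t=1,\dots,T$:
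>
> 1. Set $S_t=\max\{S_{t-1},\|v_t-v_{t-1}\|\}$.
> 2. Set $z_t=\arg\min_z\big(f_t(z)+\frac1{2C}\|z-z_{t-1}\|^2\big)$.
> 3. Play the point $x_t$ of the segment $[z_t,v_t]$ that is closest to $v_t$ subject to
> $$\|x_t-x_{t-1}\|^2+3S_t\big(\|x_t-z_t\|-\|x_{t-1}-z_{t-1}\|\big)\le\|z_t-z_{t-1}\|^2+\mu\|v_t-z_t\|^2. \tag{2}$$

Step 3 only requires solving a scalar quadratic inequality.

The rule rests on an imbalance in the shadow's costs. Its hitting cost is at most $OPT$, although the ratio would allow $C$ times as much. The term $\mu\|v_t-z_t\|^2$ spends this unused allowance on moving toward the minimizer. The potential $3S_t\|x_t-z_t\|$ is a reserve that pays for the retreat if the minimizer turns back.

**Theorem 1.** *Run Algorithm 1 on an $\epsilon$-smooth instance, where $\epsilon>0$. Put $\bar S=\max\{S,\epsilon\}$ and $\ell=\ell(\epsilon,\bar S)$. In every dimension:*

*(a) $ALG\le C\cdot OPT+\frac34\tau(\bar S^2-S^2)$.*

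*(b) $\|x_t-v_t\|\le5\ell$ and $\|x_t-x_{t-1}\|\le\epsilon+10\ell$ for all $t$.*

*(c) $ALG-OPT\le(\epsilon+20\ell)\epsilon T$.*

Thus the algorithm is $(C,S)$-competitive. With $S=0$ it needs no information about the speed. It then has error at most $5\sqrt\tau\,\epsilon$ and cost at most $C\cdot OPT+\frac34\tau\epsilon^2$. For $S=\infty$ one can play the shadow itself, which has ratio $C$ and error at most $\tau\epsilon$ by Lemma 1.

The proof uses three lemmas. The first describes the shadow, the second turns a bound on movement into a competitive ratio, and the third shows that (2) can always be met. Write
$$a_t=z_t-z_{t-1},\quad b_t=v_t-v_{t-1},\quad e_t=v_t-z_t,\quad r_t=\|e_t\|,\quad\gamma_t=\|x_t-z_t\|,$$
so that $e_{t-1}=e_t+a_t-b_t$.

**Lemma 1.** *The shadow satisfies:*

*(a) $\sum_t\big(f_t(z_t)+\frac1{2C}\|a_t\|^2\big)\le OPT$.*

*(b) $\langle a_t,e_t\rangle\ge r_t^2/\tau$ and $r_t\le\tau\max_{s\le t}\|b_s\|$.*

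*Proof.* The objective defining $z_t$ is strongly convex with modulus $m+\frac1C$. This is at least $\frac1{C-1}$, because $\tau\le C-1$. So for any trajectory $y_t$ from $x_0$,
$$
\begin{aligned}
f_t(z_t)+\frac{\|a_t\|^2}{2C}+\frac{\|y_t-z_t\|^2}{2(C-1)}
&\le f_t(y_t)+\frac{\|y_t-z_{t-1}\|^2}{2C}\\
&\le f_t(y_t)+\frac{\|y_t-y_{t-1}\|^2}2+\frac{\|y_{t-1}-z_{t-1}\|^2}{2(C-1)},
\end{aligned}
$$
where the last step is Cauchy–Schwarz. Summing gives (a).

We have $-a_t/C\in\partial f_t(z_t)$ and $0\in\partial f_t(v_t)$. Strong monotonicity of $\partial f_t$ gives the first part of (b). Hence
$$r_t^2=\langle e_{t-1}+b_t-a_t,e_t\rangle\le(r_{t-1}+\|b_t\|)r_t-r_t^2/\tau.$$
So $r_t\le\frac\tau{1+\tau}(r_{t-1}+\|b_t\|)$, and the second part follows by induction. ∎

**Lemma 2.** *Suppose that $x_t\in[z_t,v_t]$ for all $t$, and that*
$$\sum_t\|x_t-x_{t-1}\|^2\le\sum_t\big(\|a_t\|^2+\mu r_t^2\big)+2K.$$
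*Then $ALG\le C\cdot OPT+K$.*

*Proof.* Convexity gives $f_t(x_t)\le f_t(z_t)$. Strong convexity and nonnegativity give $\frac\mu2r_t^2\le(C-1)f_t(z_t)$. Thus $ALG\le\sum_t\big(Cf_t(z_t)+\frac12\|a_t\|^2\big)+K$, and Lemma 1(a) applies. ∎

Now fix a round $t$. Abbreviate $r=r_t$, $r'=r_{t-1}$ and $\beta=\|b_t\|$, and write $x_{t-1}=z_{t-1}+\theta e_{t-1}$ with $\theta\in[0,1]$. By Lemma 1(b) there is a unit vector $\nu$ with $e_t=r\nu$ and $\langle a_t,\nu\rangle\ge r/\tau$. Put $p=\langle a_t,\nu\rangle$ and $q=\langle e_{t-1},\nu\rangle$. Then
$$p\ge r/\tau,\qquad|r+p-q|\le\beta,\qquad q\le r'. \tag{3}$$
If $\Gamma$ is convex and $\Gamma(0)=0$, then $\Gamma(s)/s$ is nondecreasing. Therefore
$$\gamma_{t-1}\ge\Gamma(r')\ \text{ and }\ q>0\quad\Longrightarrow\quad\theta q\ge\Gamma(q). \tag{4}$$

For the candidate $x_t=z_t+\gamma\nu$, with $0\le\gamma\le r$, condition (2) reads $X(\gamma)\le\mu r^2$, where
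$$X(\gamma)=\|a_t+\gamma\nu-\theta e_{t-1}\|^2-\|a_t\|^2+3S_t(\gamma-\theta r').$$
Put $D=\gamma-\theta q$, and let $\perp$ denote the component orthogonal to $\nu$. Then
$$X(\gamma)=2pD+D^2+Y+3S_tD-3S_t\theta(r'-q), \tag{5}$$
where $Y=\|a_t^\perp-\theta e_{t-1}^\perp\|^2-\|a_t^\perp\|^2$. Since $a_t^\perp=e_{t-1}^\perp+b_t^\perp$,
$$Y=-2\theta\langle b_t^\perp,e_{t-1}^\perp\rangle-\theta(2-\theta)\|e_{t-1}^\perp\|^2\le\theta\min\{\beta^2,2\beta r'\}. \tag{6}$$

**Lemma 3.** *The value $\gamma^0=\min\{r,\theta(q-\beta)_+\}$ satisfies $X(\gamma^0)\le0$ and $\gamma^0-\theta q\ge-p-\beta$. In particular, Algorithm 1 is well defined and $\gamma_t\ge\gamma^0$.*

*Proof.* Let $D=\gamma^0-\theta q$, and recall that $\beta\le S_t$.

**Case 1: $q\ge0$.** Here $D\le-\theta\min\{q,\beta\}\le0$. If $\gamma^0=r$, then $D\ge r-q\ge-p-\beta$ by (3). Otherwise $D\ge-\beta$. In both cases $2pD+D^2=|D|(|D|-2p)\le\beta|D|$. By (5) and (6),
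$$X(\gamma^0)\le Y-2\beta\big(|D|+\theta(r'-q)\big)\le Y-2\beta\theta\min\{r',\beta\}\le0.$$

**Case 2: $q<0$.** Here $\gamma^0=0$ and $D\ge0$. We have
$$\langle a_t,e_{t-1}\rangle=r'^2-rq+\langle b_t,e_{t-1}\rangle\ge r'^2-\beta r'.$$
It follows that
$$X(0)=-2\theta\langle a_t,e_{t-1}\rangle+\theta^2r'^2-3S_t\theta r'\le(2\beta-3S_t)\theta r'\le0.\qquad∎$$

*Proof of Theorem 1.*

**Bounding the competitive ratio.** Lemma 1(b) gives $\gamma_{t-1}\le r_{t-1}\le\tau S_{t-1}$. Summation by parts then gives
$$-\sum_tS_t(\gamma_t-\gamma_{t-1})\le\sum_t(S_t-S_{t-1})\gamma_{t-1}\le\frac\tau2(\bar S^2-S^2).$$
Sum (2) over $t$ and apply Lemma 2 to obtain (a).

**Bounding the error.** Put $R^2=6\epsilon\bar S/\mu$. Define a convex, 1-Lipschitz function $\Gamma$ by $\Gamma(0)=0$ and
$$\Gamma'(s)=\begin{cases}0,&s<2\epsilon,\\ \min\{1,s^2/R^2\},&s>2\epsilon.\end{cases}$$
We prove by induction that $\gamma_t\ge\Gamma(r_t)$. This is clear at $t=0$. By Lemma 3 we may assume $\Gamma(r)>\gamma^0$, and it suffices to show that $X(\Gamma(r))\le\mu r^2$.

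Under this assumption $r>2\epsilon$, so (3) gives $q\ge r-\epsilon>\epsilon$. Also $\gamma^0<r$, so $\gamma^0=\theta(q-\beta)$. Using (4), the quantity $D=\Gamma(r)-\theta q$ satisfies
$$-\beta\le D\le\Gamma(r)-\Gamma(q).$$
Moreover $\Gamma(r)\le(r-2\epsilon)\Gamma'(r)\le q\Gamma'(r)$. Hence (6) gives
$$Y\le\theta\beta^2=\frac{\beta^2(\Gamma(r)-D)}q\le\epsilon^2\Gamma'(r)+\beta(-D)_+.$$

If $D\le0$, then (5) yields
$$X(\Gamma(r))\le\epsilon^2\Gamma'(r)+(2\beta-3S_t)|D|\le\epsilon^2\Gamma'(r).$$
If $D>0$, then $r>q$, and convexity gives $D\le\Gamma'(r)(r-q)$. By (3), this implies both $D\le\epsilon\Gamma'(r)$ and $p+D\le\beta$. So (5) yields
$$X(\Gamma(r))\le\epsilon^2\Gamma'(r)+(2\beta+3S_t)D\le6\epsilon\bar S\,\Gamma'(r).$$
Both bounds are at most $\mu r^2$, which completes the induction. Consequently
$$\|x_t-v_t\|=r_t-\gamma_t\le\int_0^\infty(1-\Gamma'(s))\,ds\le2\epsilon+\tfrac23R.$$

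If $\tau\ge1$, then $C\ge2$ and $\mu\ge1/(2\tau)$, so this bound is at most $5\sqrt{\tau\epsilon\bar S}$. We also always have $\|x_t-v_t\|\le r_t\le\tau\epsilon$, and $\ell=\tau\epsilon$ when $\tau<1$. This proves the first part of (b). The second part follows from the triangle inequality.

**Bounding the regret.** By Lemma 3, $\langle x_t-x_{t-1},\nu\rangle=p+\gamma_t-\theta q\ge-\beta$. The vector $y_t=v_t-x_t$ is a nonnegative multiple of $\nu$, so
$$\langle y_t,y_t-y_{t-1}\rangle\le2\beta\|y_t\|\le10\epsilon\ell.$$
By (1),
$$\tfrac12\sum_t\|x_t-x_{t-1}\|^2\le\sum_t\big(\|b_t\|^2+\|y_t-y_{t-1}\|^2\big)\le(\epsilon+20\ell)\epsilon T.$$
Since $\sum_tf_t(x_t)\le\sum_tf_t(z_t)\le OPT$, part (c) follows. ∎

## 4 Lower Bounds

The dependence on $\ell$ in Theorem 1 is optimal, even for an algorithm designed for a single value of $\epsilon$.

**Theorem 2.** *Let $\tau\ge8$, $0<\epsilon\le S\le\infty$ and $\ell=\ell(\epsilon,S)$. For every $(C,S)$-competitive algorithm there is an $\epsilon$-smooth instance with quadratic costs on which the error is at least $\ell/32$, some step has length at least $\ell/32$, and the regret is at least $\epsilon\ell T/256$.*

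The regret bound concerns a coefficient that must hold for all horizons. It makes no claim about the limit $T\to\infty$. In the excluded range $\tau<8$, the shadow already has error below $8\epsilon$.

Next we show that some memory, such as the shadow, is needed. Call a deterministic algorithm on the line a *memoryless descent rule* if:

- $x_t$ is a fixed function of $(x_{t-1},f_t)$;
- this function commutes with translations and reflections; and
- $x_t$ lies between $x_{t-1}$ and $v_t$.

The rule may depend on $m$, $C$ and $\epsilon$. OBD, Greedy OBD and R-OBD are such rules. They remain so if each step is followed by projection onto a ball around $v_t$.

**Theorem 3.** *Suppose that, on all $\epsilon$-smooth instances, a memoryless descent rule has error at most $\alpha\epsilon$ and satisfies $ALG\le C\cdot OPT+K$ for a constant $K$. Then $\alpha\ge\tau/160-1/2$.*

In our lower-bound proofs $d=1$ and $x_0=0$. A *flat* cost at $v$ is $\frac m2(x-v)^2$. A *pin* at $v$ is $\frac M2(x-v)^2$, where $M$ is large. The *ramp* is the sequence of flat costs at $\epsilon,2\epsilon,3\epsilon,\dots$.

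The lower bounds in Theorems 2, 4 and 5 extend to every dimension, by using isotropic quadratics and projecting the learner onto the line. They also extend to randomized algorithms with guarantees in expectation. As in [BGK+15], one replaces $x_t$ by $\mathbb Ex_t$ and applies Jensen's inequality.

*Proof of Theorem 2.* Let
$$n=\Big\lfloor\min\big\{\tau/8,\sqrt{\tau S/(8\epsilon)}\big\}\Big\rfloor,\qquad k=\max\{1,\lceil n\epsilon/S\rceil\}.$$
Then $n\ge1$, $n>\ell/(16\epsilon)$, $k\le n$, and $nk\le n+n^2\epsilon/S\le\tau/4$. Present $n$ rounds of the ramp, and consider two continuations.

In the first, the minimizer returns to $0$ in $k$ equal steps. The last cost is a pin and the others are flat. This instance is $S$-smooth. Staying at $0$ costs
$$\frac m2n^2\epsilon^2\Big(\sum_{j=1}^n(j/n)^2+\sum_{j=1}^{k-1}(j/k)^2\Big)\le\frac m2n^2\epsilon^2\cdot\frac{n+k}2\le\frac m2n^3\epsilon^2.$$
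By Cauchy–Schwarz, the learner pays at least $x_n^2/(2(k+1/M))$. The point $x_n$ does not depend on $M$, so letting $M\to\infty$ gives
$$x_n^2\le n^3k\epsilon^2/\tau\le n^2\epsilon^2/4.$$
The error in round $n$ is therefore at least $n\epsilon/2>\ell/32$.

The second continuation is a single pin at $(n+1)\epsilon$. This instance is $\epsilon$-smooth, with $T=n+1$ and $OPT\le(n+1)\epsilon^2/2$. Competitiveness forces $x_{n+1}\to(n+1)\epsilon$ as $M\to\infty$. In the limit, the last step has length at least $(n/2+1)\epsilon$, and the regret is at least
$$\frac{\epsilon^2}2\big((n/2+1)^2-n-1\big)=\frac{n^2\epsilon^2}8\ge\frac{n\epsilon^2T}{16}>\frac{\epsilon\ell T}{256}.$$
So all three claims hold on this instance for a large finite $M$. ∎

*Proof of Theorem 3.* Rescale so that $\epsilon=1$. Let $\xi_t$ be the learner's positions on the infinite ramp, so that $t-\alpha\le\xi_t\le t$. Let $k\ge0$ be the largest integer with $\xi_k\le k/2$. Then $k\le2\alpha$. Consider the following cycle, whose costs are flat unless stated otherwise.

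1. Run the ramp for $N=2k+1$ rounds. Since $\xi_N>N/2$, the learner pays at least $N/8$ in movement.
2. Set $v_t=\max\{v_{t-1}-1,x_{t-1}\}$ until $v_t=x_{t-1}$. The learner never moves down. So within $k+1$ rounds, learner and minimizer coincide at some $y\in(k,N]$.
3. Run the reflected ramp from $y$ for $k$ rounds. By symmetry, the learner ends at $y-\xi_k\ge y-k/2$.
4. Present the flat cost at $y-k$, made infinite outside $[0,y-k]$. The learner pays at least $k^2/8$.
5. Return the minimizer to $0$ in at most $k+1$ steps of length at most $1$. Make the last cost infinite away from $0$.

The cycle has at most $5k+4$ rounds, and its minimizers lie in $[0,2k+1]$. Staying at $0$ thus costs at most $10m(k+1)^3$. The learner pays at least $(k+1)^2/8$ and ends at $0$. Repeating the cycle removes the effect of $K$ and gives $C\ge1/(80m(k+1))$. Hence $2\alpha+1\ge\tau/80$. ∎

## 5 Beyond Constant Factors

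Let $\alpha_S$ be the infimum, over $(C,S)$-competitive algorithms, of the worst-case error on $1$-smooth instances.

The case $S=\infty$ is the setting of [GW19], where the ratio holds on all instances with no additive term. Define
$$\Lambda(u)=\int_0^u\frac{s^2}{1-s}\,ds,\qquad A(\delta)=\sup_{0\le u<1}\Big(u-\sqrt{\delta\Lambda(u)}\Big).$$

**Theorem 4.** *Let $C=(1+\delta)\rho$ with $\delta\ge0$. For every $m>0$ and every dimension,*
$$\rho A(\delta)-2\le\alpha_\infty\le\rho A(\delta)+1.$$
*One $(C,\infty)$-competitive algorithm has error at most $(\rho A(\delta)+1)\epsilon$ on $\epsilon$-smooth instances, for all $\epsilon$ at once. When $\delta=0$, we have $\alpha_\infty=\rho-1$.*

So the error of R-OBD is unavoidable if ratio $\rho$ is required on every instance. However, the curve falls steeply. Since $A(0.1)\approx0.59$, for small $m$ a ten percent increase in the ratio removes about forty percent of the error. Since $\Lambda(u)\sim u^3/3$ near $0$, we have $A(\delta)\sim4/(9\delta)$ for large $\delta$. Thus $\alpha_\infty\sim\frac49\tau$ when $\rho\ll C\ll1/m$.

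At the other extreme, the speed is known exactly.

**Theorem 5.** *For $C\ge\rho$ and every dimension,*
$$\alpha_1\le\frac{\pi/2-1}{\sqrt{m(C-1)}}.$$
*If $\tau\ge1$, then also $\alpha_1\ge\frac{\sqrt3}4\sqrt\tau-\frac1{\sqrt{12\tau}}$.*

At $C=\rho$ the upper bound equals $(\pi/2-1)\sqrt\rho$. We now prove both theorems.

*Proof of Theorem 4.* Put $\sigma=\rho-1$. Throughout this proof the shadow is run with parameter $\rho$, so Lemma 1 and (3) hold with $(C,\tau)$ replaced by $(\rho,\sigma)$.

**Upper bound.** For $\delta=0$, play the shadow. For $\delta>0$, put $\kappa=\delta/(2\rho)$ and $g_0=0$. Play $x_t=z_t+g_t$, where $g_t$ is the longest vector in the segment $[0,e_t]$ with
$$\langle g_t,g_t-g_{t-1}\rangle\le\kappa r_t^2. \tag{7}$$
The zero vector always qualifies. By (1) and (7),
$$
\begin{aligned}
\tfrac12\sum_t\|x_t-x_{t-1}\|^2
&\le\frac{1+\delta}2\sum_t\|a_t\|^2+\frac{1+\delta}{2\delta}\sum_t\|g_t-g_{t-1}\|^2\\
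&\le\sum_t\Big(\frac C{2\rho}\|a_t\|^2+\frac C{2\rho^2}r_t^2\Big).
\end{aligned}
$$
Also $\frac C{2\rho^2}r_t^2\le\frac{C\sigma}\rho f_t(z_t)\le(C-1)f_t(z_t)$ and $f_t(x_t)\le f_t(z_t)$. Lemma 1(a) now gives $ALG\le C\cdot OPT$.

The rule is scale invariant, so we may take $\epsilon=1$. Then $r_t\le\sigma$. On $[0,\rho)$ define $G(s)=\rho\sqrt{\delta\Lambda(s/\rho)}$. This function is convex, because $\sqrt{\Lambda(u)}$ is the $\ell_2$ norm of the sequence of nonnegative convex functions $u^{j/2}/\sqrt j$, $j\ge3$. Differentiating $G^2$ gives
$$G(s)G'(s)=\frac{\kappa s^2}{1-s/\rho}.$$
Let $\Gamma(s)=\int_0^{(s-1)_+}\min\{1,G'\}$. Then $\Gamma$ is convex, $\Gamma(s)\le\min\{s,G(s)\}$, $\Gamma'\le G'$, and
$$s-\Gamma(s)\le1+\int_0^\rho(1-G')_+=1+\rho A(\delta).$$

It remains to show by induction that $\gamma_t\ge\Gamma(r_t)$. This is trivial if $r\le1$. Otherwise (3) gives $r-q\le1-r/\rho$, and in particular $q>0$. By (4) and convexity,
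$$\Gamma(r)\big(\Gamma(r)-\theta q\big)\le\Gamma(r)\Gamma'(r)(r-q)\le\kappa r^2.$$
So $\Gamma(r)\nu$ satisfies (7), as required.

**Lower bound.** Let a $(C,\infty)$-competitive algorithm have error at most $\alpha$ on $1$-smooth instances. Present $N$ flat costs at $0$, then $n\ge0$ rounds of the unit ramp, and then a pin at $y$.

The least cost of serving the first $N$ rounds and ending at $w$ is $w^2/(2s_N)$, where $s_0=0$ and $1/s_{N+1}=m+1/(1+s_N)$. The sequence $s_N$ increases to $\sigma$. In the limit $N\to\infty$, completing squares shows that the least cost of ending at $w$ after $t$ ramp rounds is
$$\frac12\sum_{j=1}^tu_j^2+\frac{(w-z_t)^2}{2\sigma},\qquad\text{where }u_t=1-(\sigma/\rho)^t,\quad z_t=t-\sigma u_t.$$
Indeed, $z_t-z_{t-1}=u_t$, and
$$\frac m2(w-t)^2+\frac{(w-z_{t-1})^2}{2\rho}=\frac{u_t^2}2+\frac{(w-z_t)^2}{2\sigma}.$$

The learner's position at the end of the ramp lies within $\alpha$ of $n$ and does not depend on $y$ or $M$. Let $x$ be a limit point of these positions as $N\to\infty$. Sending $M$ and then $N$ to infinity in $ALG\le C\cdot OPT$ gives
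$$(y-x)^2\le C\sum_{j=1}^nu_j^2+(1+\delta)(y-z_n)^2\qquad\text{for all }y.$$
If $\delta=0$, this forces $x=z_n$. Then $\alpha\ge\sup_n\sigma u_n=\rho-1$.

If $\delta>0$, take $y=z_n-(x-z_n)/\delta$. Since $u_{j+1}-u_j=(1-u_j)/\rho$, comparison with the integral defining $\Lambda$ gives
$$(x-z_n)^2\le\delta\rho\sum_{j=1}^nu_j^2\le\delta\rho^2\Lambda(u_{n+1}).$$
Using $n-z_n=\rho u_{n+1}-1$, we obtain
$$\alpha\ge\rho\Big(u_{n+1}-\sqrt{\delta\Lambda(u_{n+1})}\Big)-1.$$
Every $u\in[1/\rho,1)$ satisfies $u-1/\rho\le u_{n+1}\le u$ for some $n\ge0$. Hence $\alpha\ge\rho\big(u-\sqrt{\delta\Lambda(u)}\big)-2$. For $u<1/\rho$ this inequality is trivial. ∎

*Proof of Theorem 5.*

**Upper bound.** Use the shadow with parameter $C$. Put $R=1/\sqrt\mu$ and
$$h(r)=\int_0^r\frac{(R^2-s^2)_+}{R^2+s^2}\,ds,\qquad F(e)=h(\|e\|)\frac e{\|e\|},\qquad F(0)=0.$$
Play $x_t=v_t-F(e_t)$. This point lies in $[z_t,v_t]$, and its error is at most $h(R)=(\pi/2-1)R$.

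The map $F$ is continuously differentiable. Its Jacobian $J(e)$ is the identity at $e=0$. At $r=\|e\|>0$ it is symmetric, with radial eigenvalue $h'(r)$ and tangential eigenvalue $h(r)/r$. Since $h$ is concave, each eigenvalue $j$ lies in $[h'(r),1]$. Hence $\frac{1-j}{1+j}\le\mu r^2$.

For scalars $\xi,\eta$ and $j\in[0,1]$, Cauchy–Schwarz gives
$$\big(j\xi+(1-j)\eta\big)^2\le\xi^2+\frac{1-j}{1+j}\eta^2.$$
Apply this in an eigenbasis of $J(e)$. As $\|b_t\|\le1$,
$$\|J(e)a_t+(I-J(e))b_t\|^2\le\|a_t\|^2+\mu\|e\|^2.$$
Because $e_t-e_{t-1}=b_t-a_t$, the step $x_t-x_{t-1}$ is the average of $J(e)a_t+(I-J(e))b_t$ over $e\in[e_{t-1},e_t]$. Convexity of the squared norm now gives
$$\|x_t-x_{t-1}\|^2\le\|a_t\|^2+\tfrac\mu2(r_{t-1}^2+r_t^2).$$
Since $r_0=0$, Lemma 2 applies with $K=0$.

**Lower bound.** Use the first continuation in the proof of Theorem 2, with $\epsilon=1$, $k=n$, and $n\ge1$ to be chosen. As $M\to\infty$, the outward and return trips together cost the learner at least $x_n^2/n$. Staying at $0$ costs $m(2n^3+n)/6$. Hence $x_n\le(n^2+\frac14)/\sqrt{3\tau}$. Put $s=\sqrt{3\tau}/2$ and let $n$ be a nearest integer to $s$. The error is then at least
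$$n-\frac{n^2+1/4}{2s}=\frac s2-\frac{(n-s)^2+1/4}{2s}\ge\frac s2-\frac1{4s}.\qquad∎$$

## 6 Applications

We return to the two applications considered in [GW19].

### 6.1 Smoothed Online Regression

Let $L_t$ be nonnegative convex losses, such as least-squares or logistic losses, and consider the objective
$$\sum_t\Big(L_t(x_t)+\frac{\lambda_1}2\|x_t\|^2+\frac{\lambda_2}2\|x_t-x_{t-1}\|^2\Big),\qquad\lambda_2\ge\lambda_1>0.$$
Here $v_t$ is the regularized estimator fitted to round $t$ alone.

**Corollary 1.** *Let $m=\lambda_1/\lambda_2$. On $\epsilon$-smooth instances, an algorithm that does not know $\epsilon$ stays within $5(\lambda_2/\lambda_1)^{1/4}\epsilon$ of $v_t$ in every round, at total cost at most $\rho\cdot OPT+\frac34\lambda_2(\rho-1)\epsilon^2$.*

*Proof.* Divide the objective by $\lambda_2$ and apply Theorem 1 with $C=\rho$ and $S=0$. Here $\tau=\rho-1\le m^{-1/2}$. ∎

### 6.2 Linear Quadratic Regulator (LQR) Control

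After the change of coordinates in [GW19], their control problem has dynamics $s_t=s_{t-1}+u_t+w_t$, with $s_0=0$, and cost
$$\frac12\sum_t\big(s_t^\top Q_ts_t+\|u_t\|^2\big).$$
The matrix $Q_t\succeq mI$ and the disturbance $w_t$ are revealed just before $u_t$ is chosen.

**Corollary 2.** *Let $m\le1/72$, and suppose $\|w_t\|\le\epsilon$ for all $t$. Among controllers that are $\rho$-competitive on these instances, the least worst-case values of $\max_t\|s_t\|$ and of $\max_t\|u_t\|$ are both $\Theta(m^{-1/4}\epsilon)$. If the controller must be linear in the disturbances, both are $\Theta(m^{-1/2}\epsilon)$, even when its gains depend arbitrarily on the revealed matrices.*

*Proof.* Put $x_t=\sum_{j\le t}u_j$ and $v_t=-\sum_{j\le t}w_j$. This identifies the control instances with the $\epsilon$-smooth SOCO instances having costs $\frac12(x-v_t)^\top Q_t(x-v_t)$. The state is $x_t-v_t$ and the input is $x_t-x_{t-1}$. Since $\tau=\rho-1\ge8$, Theorems 1 and 2 with $S=\epsilon$ give the first claim.

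Scaling the disturbances does not change the ratio of a linear controller. Such a controller is therefore $\rho$-competitive for disturbances of every size, and Theorem 2 applies with $S=\infty$. The shadow is linear in the disturbances and gives the matching upper bound. ∎

## 7 Concluding Remarks

We have determined how per-round accuracy trades against the competitive ratio for strongly convex SOCO. At the optimal ratio, an error of order $m^{-1/2}\epsilon$ is the price of guarding against arbitrarily fast jumps. If the speed is known, or a one-time additive cost is allowed, the error falls to order $m^{-1/4}\epsilon$.

Two questions remain open. The first is the exact constant in Theorem 5, which for large $\tau$ lies between $\sqrt3/4$ and $\pi/2-1$. The second is whether a similar square-root law holds for general linear dynamics, where shrinking the state toward the origin need not commute with the uncontrolled motion.
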